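# Rebound Has a Speed Limit: The Optimal Cost of Inverse Alignment in Random Token Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) model alignment as joint compression and report *rebound*: the more data a model is aligned on, the less data returns it to its pre-trained distribution. How small can this amount be? We first show that exact joint compression cannot rebound, for any class of codes. We then determine the optimum over all training procedures in their random token tree with $M$ leaves. We assume Poisson sampling and randomly drawn perturbations, and we require a procedure to stay aligned when the alignment data continue.

For every mass law of mean one, with $n$ alignment examples and $m\le\min(n,M)$ perturbation examples, we find the exponent of the least failure probability up to absolute constants. A sequential compressor that knows the pre-training distribution and the mass law attains it. At fixed confidence, for Pareto masses of index $1<\alpha<2$ and $M^{1-1/\alpha}\lesssim n\le M$, inverse alignment costs $\Theta((M/n)^{\alpha-1})$ examples. No mass law gives a rebound steeper than inverse proportionality, up to constants in the error exponent. Finally, take $n$ proportional to $M$ and perturb with pre-training data. In a large-tree, high-confidence limit, the cost is exactly inversely proportional to the KL depth of alignment, whenever that depth is finite.

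## 1 Introduction

Safety alignment can be undone by a little fine-tuning (Qi et al., 2024). Ji et al. (2025) attribute this to the *elasticity* of language models. They define *inverse alignment* as a return to the pre-trained model using a dataset much smaller than the alignment dataset.

Their experiments show something stronger. Llama2-7B needs 961 unsafe examples to return after 1,000 safe examples, but only 729 after 10,000 (their Table 3). Their theorem compares derivatives of compression rates in a random token tree with Pareto masses, and it does not bound the number of examples needed to return.

<p align="center"><b><i>How cheap can more alignment make inverse alignment?</i></b></p>

We answer this question in the same data model. Our contributions are as follows.

- **(Obstruction)** Under exact joint compression, the cost of returning grows at least in proportion to the alignment data (Theorem 4.1). Sharpening the analysis of that protocol therefore cannot produce rebound.
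- **(Mechanism)** A sequential compressor that allows for a return to the pre-training source obeys a conservation law, provided the two sources differ. The area under its return curve is independent of the amount of alignment data, and more alignment can only move this area earlier (Theorem 4.2).
- **(Limit)** For Poisson-sampled token trees and randomly drawn perturbations, we prove a lower bound for all training procedures, and the sequential compressor matches it (Theorem 5.1). The constants are independent of the mass law, so the Pareto assumption is unnecessary. We deduce a speed limit, the Pareto exponents, and the threshold at which inverse alignment becomes possible. Theorem 5.4 gives the exact constant in a limiting regime.

## 2 Related Work

**The Mechanism of Rebound.** Huang et al. (2026) derive a one-step formula for an alignment score under a stable-kernel assumption and identify a rebound term in it. Springer et al. (2026) analyze alignment loss through curvature, and Poppi and Lukas (2026) study reversion toward earlier states. Kumar et al. (2024) explain faster reversal after overtraining in a two-layer linear network. These works concern gradient training. We know of no earlier bound on rebound that applies to every training procedure.

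**Fine-tuning as Inference.** Kotha et al. (2024) view fine-tuning as a shift in implicit task inference, and Gershman et al. (2010) explain extinction in animals by inference over latent causes. Wolf et al. (2024) bound the length of a misaligning prompt by a log prior weight divided by a distinguishability parameter. Our Theorem 5.4 has that form, with a distinguishability that is created by the alignment data.

Switching codes and returns to earlier predictors are established ideas (Willems, 1996; Bousquet and Warmuth, 2002). So is the rule that detection takes a log threshold divided by a KL divergence (Stein's lemma; Lorden, 1971). Theorems 4.2 and 5.4 apply these ideas to alignment. Theorem 4.1 uses the standard exchange argument for regularization paths; Suya et al. (2021) give related lower bounds for poisoning.

**Testing with Sampled Hypotheses.** The closest mathematics is classification from training sequences (Gutman, 1989). Huang and Meyn (2012) found the trade-off $nm\asymp M$ for nearly uniform distributions on $M$ symbols. Gerber and Polyanskiy (2024), Gerber et al. (2023) and Kumar et al. (2026) develop the worst-case theory. Theorem 5.1 instead gives the answer for each mass law separately, when the learner also knows the average of three hidden components. It recovers $nm\asymp M$ for Pareto masses of finite variance and gives different exponents for heavier tails.

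## 3 What Is the Cost of *Inverse Alignment*?

### 3.1 Preliminaries

**The Pipeline.** Let $P_p,P_a,P_t$ be the pre-training, alignment and negative distributions on a countable set. They are random, with a known joint law. A learner receives $P_p$ and a dataset $\mathcal D_a$ of $n$ independent examples from $P_a$. It then receives a dataset $\mathcal D_b$ of $m$ independent examples, drawn in one of two ways:

- under *continuation*, from $P_a$;
- under *perturbation*, from $P_b$, where $b\in\{p,t\}$ is fixed.

Write $Q_a$ and $Q_b$ for the two laws of everything the learner sees, and $\mathbb E_a,\mathbb E_b$ for the expectations. Logarithms are natural.

**Definition 3.1 (Random Token Tree).** A *mass law* is the law of a nonconstant random variable $X\ge0$ with $\mathbb EX=1$. Each of $M$ leaves independently receives three independent copies $X_1,X_2,X_3$ of $X$. Put $\bar X=(X_1+X_2+X_3)/3$. The leaf's pre-training, alignment and negative weights are
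$$\bar X/M,\qquad X_2/M,\qquad X_3/M.$$
Given the weights, a dataset of size $n$ contains a leaf of weight $v$ a $\mathrm{Poi}(nv)$ number of times, independently across leaves.

These are the weights in Theorem 4.2 of Ji et al. (2025), who take $X$ to be Pareto and treat the leaves as approximately independent. Poisson sampling makes the independence exact. To place the tree in the pipeline, call a dataset of size one an *example*; it contains one response on average. The total leaf counts of each dataset are sufficient statistics.

### 3.2 Two Compression Protocols

**Definition 3.2 (Joint Compression).** Fix the distributions and a class of codes with finite expected lengths $\mathcal L_p,\mathcal L_a,\mathcal L_b$. For pre-training volume $N>0$ and real $n,m\ge0$, the model $q_{n,m}$ is any minimizer of
$$N\mathcal L_p+n\mathcal L_a+m\mathcal L_b.$$
We assume that minimizers exist.

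This includes Huffman coding of the pooled token tree, as used by Ji et al.

**Definition 3.3 (Sequential Compression).** Give perturbation prior probability $w\in(0,1)$, and let $\pi_j$ be its posterior probability after $j$ examples of $\mathcal D_b$. The model is
$$q_j=(1-\pi_j)\,q_j^a+\pi_j\,q_j^b,$$
where $q_j^a$ and $q_j^b$ are the conditional laws of the next example under continuation and perturbation.

This predictor minimizes the expected ideal code length when the source changes with probability $w$. For $b=p$, the component $q_j^b$ is the pre-trained model $P_p$.

### 3.3 The Formal Definition of the Cost

A procedure that always resets itself to $P_p$ returns without any data. To exclude this, we also count a return under continuation as a failure.

**Definition 3.4 (Cost of Inverse Alignment).** A *return event* $\mathcal E$ is any event determined by $P_p,\mathcal D_a,\mathcal D_b$ and independent randomness. Set
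$$e_b(n,m)=\inf_{\mathcal E}\big[Q_a(\mathcal E)+Q_b(\mathcal E^c)\big],\qquad m_b(n,\delta)=\min\{m:e_b(n,m)\le\delta\}.$$

For any training procedure and any metric, "the trained model is within $\epsilon$ of the pre-trained model" is a return event. Lower bounds on $e_b$ therefore hold for every architecture and optimizer. They also hold when the learner has only a finite sample from $P_p$, since such a sample can be simulated.

By the Neyman–Pearson lemma, $e_b=\int\min(dQ_a,dQ_b)$. The infimum is attained by the event $\{\pi_m\ge1/2\}$ of the sequential compressor with $w=1/2$. For this compressor,
$$\mathbb E_a\pi_m=\mathbb E_b(1-\pi_m)=\int\frac{dQ_a\,dQ_b}{dQ_a+dQ_b}\le e_b(n,m).$$
Thus, under perturbation with $b=p$, its expected total variation distance from the pre-trained model is at most $e_p(n,m)$.

## 4 Why Does Compression *Rebound*?

All proofs are in Appendix A.

### 4.1 Joint Compression Cannot Rebound

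Let $\varepsilon(n,m)=\mathcal L_p(q_{n,m})-\inf_q\mathcal L_p(q)$. For a class of ideal codes containing $P_p$, this equals $D_{\rm KL}(P_p\|q_{n,m})$.

**Theorem 4.1 (No Rebound).** *For every class of codes and every $s\in(0,1)$,*
$$\varepsilon(sn,sm)\le\varepsilon(n,m).$$

If 729 negative examples undo 10,000 positive ones, then 73 must undo 1,000. The reported number is 961. For the pooled mixture of Ji et al., the conclusion holds for either direction of KL, because $q_{sn,sm}$ lies on the segment from $P_p$ to $q_{n,m}$.

### 4.2 Sequential Compression Obeys a Conservation Law

Take $b=p$ and define the *return curve* $r_j=\mathbb E_pD_{\rm KL}(P_p\|q_j)$.

**Theorem 4.2 (Conservation).** *In any pipeline with $P_a\ne P_p$ almost surely, the sequential compressor satisfies, for all $n$ and $m$,*
$$\sum_{j\ge0}r_j=\log\frac1w,\qquad \sum_{j\ge m}r_j=\mathbb E_p\log\frac1{\pi_m}.$$
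*The second quantity is nonincreasing in $n$.*

A more deeply aligned compressor that starts strictly farther from $P_p$ must therefore be strictly closer at some later step. More alignment data teaches the compressor what alignment data looks like, so it notices sooner when that data stops.

The same proof shows that $\mathbb E_p\log(1/\pi_m)$ can only grow when the compressor has less pre-training data or sees responses pruned to a smaller depth. These are the directions of the two scaling trends reported by Ji et al.

## 5 How Fast Can *Rebound* Be?

### 5.1 The Optimal Trade-off for Every Mass Law

Let $X'$ be an independent copy of $X$, and put
$$G=(\sqrt X-\sqrt{X'})^2,\qquad F(n,m)=M\,\mathbb E\Big[\min\Big(1,\frac{nG}M\Big)\min\Big(1,\frac{mG}M\Big)\Big].$$

**Theorem 5.1 (Optimal Inverse Alignment).** *There is an absolute constant $C$ such that, for every random token tree, both $b\in\{p,t\}$, and all $1\le m\le\min(n,M)$,*
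$$\tfrac12e^{-CF(n,m)}\le e_b(n,m)\le e^{-F(n,m)/C}.$$

The lower bound holds even if the learner is told the three masses at each leaf, without their labels. The upper bound uses only their average. The two match because the average always reveals enough about where the three masses disagree (Lemma A.3).

**Corollary 5.2 (Speed Limit).** *For every random token tree, both $b\in\{p,t\}$, and positive integers $K,m$ with $Km\le\min(n,M)$,*
$$e_b(n,Km)\le\big(2e_b(Kn,m)\big)^{1/C^2}.$$

Up to constants in the exponent, multiplying the alignment data by $K$ divides the cost of inverse alignment by at most $K$.

*Remark.* This limit fails for general pipelines, as secret sharing (Shamir, 1979) shows. Let $P_p$ be uniform on $\mathbb F^2$ for a finite field $\mathbb F$. Let $P_a$ be uniform on the graph of a uniformly random polynomial of degree less than $k$. Values at up to $k$ distinct points are independent and uniform, so $e_p(n,m)\ge1-k^2/|\mathbb F|$ when $n+m\le k$. Values at $k$ distinct points determine the polynomial, so $e_p(k,1)\le(k^2+1)/|\mathbb F|$. Over a large field, doubling $n$ from $k/2$ to $k$ reduces the cost from more than $k/2$ to one.

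### 5.2 The Pareto Exponents

For $0<\lambda\le1$, define
$$\psi_\alpha(\lambda)=\begin{cases}\lambda^{\alpha-1},&1<\alpha<2,\\ \lambda\log(e/\lambda),&\alpha=2,\\ \lambda,&\alpha>2.\end{cases}$$

**Corollary 5.3 (Pareto Masses).** *Let $X$ be Pareto with index $\alpha>1$ and mean one. There are $c_\alpha,C_\alpha>0$ such that the following holds for $1\le n\le M$, $0<\delta\le1/4$ and $b\in\{p,t\}$.*

1. *If $n\psi_\alpha(n/M)\le c_\alpha\log(1/\delta)$, then $m_b(n,\delta)>n$.*
2. *If $n\psi_\alpha(n/M)\ge C_\alpha\log(1/\delta)$, then*
$$m_b(n,\delta)=\Theta_\alpha\!\left(\frac{\log(1/\delta)}{\psi_\alpha(n/M)}\right).$$

Fix $\delta$. For $\alpha<2$, inverse alignment first becomes possible at $n\asymp M^{1-1/\alpha}$, and its cost then falls as $(M/n)^{\alpha-1}$. For $\alpha>2$, the threshold is $\sqrt M$ and the cost is of order $M/n$, which attains the speed limit. Heavier tails give an earlier threshold and a gentler rebound.

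### 5.3 *Rebound* and Hooke's Law

Ji et al. look for an elastic invariant in the form of a constant product. The cost of inverse alignment satisfies one.

Let $n=\lambda M$ and let $A\sim\mathrm{Poi}(\lambda X_2)$ be a leaf's alignment count. The aligned model gives the leaf weight $\hat X/M$, where $\hat X=\mathbb E[X_2\mid\bar X,A]$. Define the *depth of alignment*
$$\Delta(\lambda)=\mathbb E\big[\bar X\log(\bar X/\hat X)\big].$$
When finite, this is the large-$M$ limit of the KL divergence from the normalized pre-training weights to the normalized aligned weights. It is finite for Pareto masses, since then $\hat X$ is bounded below and $\mathbb EX\log X<\infty$.

**Theorem 5.4 (Inverse Law).** *Fix a mass law and a rational $\lambda>0$ with $\Delta(\lambda)<\infty$. Then $0\le\Delta(\lambda')<\Delta(\lambda)$ for $0\le\lambda'<\lambda$.*

*Fix $\kappa>0$ and take $b=p$, $n=\lambda M$ and $m=\lfloor\kappa\log(1/w)/\Delta(\lambda)\rfloor$. Let $M\to\infty$ with $n$ an integer, and then let $w\to0$.*

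1. *Under perturbation, $\pi_m\to0$ in probability if $\kappa<1$, and $\pi_m\to1$ in probability if $\kappa>1$. Under continuation, $Q_a(\pi_m\ge1/2)\le2w$.*
2. *If $\kappa<1$, any return events with $Q_a(\mathcal E)\le2w$ satisfy $Q_p(\mathcal E)\to0$.*

In this limit the compressor is optimal with the exact constant, and
$$\text{cost of inverse alignment}\times\text{depth of alignment}\sim\log(1/w).$$

**Comparison with Published Measurements.** Table 3 of Ji et al. reports a KL depth and a return cost in separate panels. Multiplying them gives:

| Positive examples | 1,000 | 2,000 | 5,000 | 10,000 |
|---|---|---|---|---|
| Llama2-7B | 0.21 × 961 ≈ **202** | 0.22 × 844 ≈ **186** | 0.26 × 801 ≈ **208** | 0.27 × 729 ≈ **197** |
| Gemma-2B | 0.18 × 923 ≈ **166** | 0.21 × 853 ≈ **179** | 0.24 × 709 ≈ **170** | 0.25 × 598 ≈ **150** |

The products stay within 7% and 11% of their row means. This is only a consistency check. The depths cover a narrow range, the direction of the reported KL is unspecified, and the experiments use unsafe data instead of samples from $P_p$.

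## 6 Conclusion and Outlook

Joint compression cannot make inverse alignment cheaper as alignment data grows, while sequential compression can. In Poisson-sampled random token trees with $m\le\min(n,M)$, the function $F(n,m)$ determines the best possible error exponent up to absolute constants. It allows rebound up to inverse proportionality and no further.

### 6.1 Limitations

Failure probabilities are averaged over the random tree. The lower bounds concern randomly drawn perturbations, and an attacker who selects examples may need fewer. The matching compressor knows the mass law and $P_p$. We do not prove that gradient-trained transformers behave like it, and we run no new experiments.

### 6.2 Broader Impacts

In this model, rebound comes from a useful ability, that of detecting a change in the data source. Adding alignment data from the same source strengthens that ability. Robustness to fine-tuning should therefore be measured directly, since a larger distance from the base model can come with a smaller cost of return.

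## A Assumptions and Proofs

The letters $c,C$ denote positive absolute constants that may change between lines.

### A.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Put $q=q_{n,m}$, $q'=q_{sn,sm}$ and $J=n\mathcal L_a+m\mathcal L_b$. Optimality gives
$$N\mathcal L_p(q')+sJ(q')\le N\mathcal L_p(q)+sJ(q),$$
$$N\mathcal L_p(q)+J(q)\le N\mathcal L_p(q')+J(q').$$
Adding $s$ times the second inequality to the first yields $(1-s)N\mathcal L_p(q')\le(1-s)N\mathcal L_p(q)$. ∎

*Proof of Theorem 4.2.* Let $Q=(1-w)Q_a+wQ_p$. On the observations up to step $m$, we have $\pi_m=w\,dQ_p/dQ$. The pair $(P_p,\mathcal D_a)$ has the same law under both hypotheses. The chain rule for KL therefore gives
$$\sum_{j<m}r_j=\mathbb E_p\log\frac{\pi_m}w=\log\frac1w-\mathbb E_p\log\frac1{\pi_m}.$$
Changing measure,
$$\mathbb E_p\log\frac1{\pi_m}=\frac1w\,\mathbb E_Q[-\pi_m\log\pi_m].\tag{1}$$

Since $P_a\ne P_p$ almost surely, the limiting empirical frequencies of $\mathcal D_b$, together with $P_p$, determine which hypothesis holds. By martingale convergence, $\pi_m$ tends to $0$ or $1$ almost surely under $Q$. Bounded convergence sends (1) to zero, which proves both identities.

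The posterior given less information is a conditional expectation of the posterior given more. The function $-x\log x$ is concave, so by Jensen's inequality discarding information can only increase (1). Discarding an alignment example gives the monotonicity in $n$. ∎

### A.2 Three Lemmas on a Single Leaf

Put $\lambda=n/M$ and $\mu=m/M\le\lambda$. A leaf is observed through $(\bar X,A,B)$. Given the masses, $A\sim\mathrm{Poi}(\lambda X_2)$, and $B$ is independent of $A$ and Poisson with mean $\mu X_2$, $\mu X_3$ or $\mu\bar X$. Call the three resulting laws $\mathsf Q_a,\mathsf Q_t,\mathsf Q_p$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex, that $H^2\le\chi^2$, and that
$$H^2(\mathrm{Poi}(s),\mathrm{Poi}(v))=2-2e^{-(\sqrt s-\sqrt v)^2/2}.\tag{2}$$
Define
$$W=\max_{i,j}\big|\sqrt{X_i}-\sqrt{X_j}\big|,\qquad f(d)=\min(1,\sqrt\lambda\,d)\min(1,\sqrt\mu\,d).$$
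The function $f$ is bounded and nondecreasing, and $f(Kd)\le K^2f(d)$ for $K\ge1$. Since $W^2$ is the maximum of three variables distributed as $G$,
$$F(n,m)\le M\,\mathbb Ef(W)^2\le3F(n,m).\tag{3}$$

**Lemma A.1 (Information in a Leaf).** *For $b\in\{p,t\}$, we have $H^2(\mathsf Q_a,\mathsf Q_b)\le C\,\mathbb Ef(W)^2$.*

*Proof.* Condition on the unordered triple $\{x_1,x_2,x_3\}$, whose labelling is then uniformly random. By joint convexity, it suffices to bound the conditional $H^2$ by $Cf(W)^2$. If the mean $\bar x$ is zero, the laws coincide, so assume $\bar x>0$.

Let $\mathsf A_i=\mathrm{Poi}(\lambda x_i)$ and $\mathsf B_i=\mathrm{Poi}(\mu x_i)$, with averages $\bar{\mathsf A}$ and $\bar{\mathsf B}$. Let $\mathsf B_*=\mathrm{Poi}(\mu\bar x)$ and
$$\Gamma=\tfrac13\sum_i(\mathsf A_i-\bar{\mathsf A})\otimes(\mathsf B_i-\bar{\mathsf B}).$$
The conditional laws of $(A,B)$ under $\mathsf Q_a,\mathsf Q_t,\mathsf Q_p$ are, respectively,
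$$\tfrac13\sum_i\mathsf A_i\otimes\mathsf B_i=\bar{\mathsf A}\otimes\bar{\mathsf B}+\Gamma,\qquad \tfrac16\sum_{i\ne j}\mathsf A_i\otimes\mathsf B_j=\bar{\mathsf A}\otimes\bar{\mathsf B}-\tfrac12\Gamma,\qquad \bar{\mathsf A}\otimes\mathsf B_*.$$
We compare each with $\bar{\mathsf A}\otimes\bar{\mathsf B}$.

Since $\mathsf A_i\le3\bar{\mathsf A}$ pointwise, convexity and (2) give
$$\chi^2(\mathsf A_i\|\bar{\mathsf A})\le(1+\sqrt3)^2H^2(\mathsf A_i,\bar{\mathsf A})\le16\min(1,\lambda W^2).$$
The same bound holds for $\mathsf B_i$ with $\mu$ in place of $\lambda$. By Jensen's inequality,
$$\sum\frac{\Gamma^2}{\bar{\mathsf A}\otimes\bar{\mathsf B}}\le\frac13\sum_i\chi^2(\mathsf A_i\|\bar{\mathsf A})\,\chi^2(\mathsf B_i\|\bar{\mathsf B})\le256f(W)^2.$$
This handles the first two laws.

For the third, the Poisson generating function gives
$$\chi^2(\bar{\mathsf B}\|\mathsf B_*)=\frac19\sum_{i,j}e^{z_{ij}}-1,\qquad z_{ij}=\frac{\mu(x_i-\bar x)(x_j-\bar x)}{\bar x}.$$
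Here $\sum_{i,j}z_{ij}=0$. Also $|z_{ij}|\le8\mu W^2$, because $|\sqrt{x_i}-\sqrt{\bar x}|\le W$ and $x_i\le3\bar x$.

If $8\mu W^2\le1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds this $\chi^2$ by $64(\mu W^2)^2$. Otherwise we use $H^2\le2$. In both cases
$$H^2(\bar{\mathsf B},\mathsf B_*)\le128\min(1,\mu W^2)^2\le128f(W)^2,$$
since $\mu\le\lambda$. The triangle inequality completes the proof. ∎

**Lemma A.2 (A Poisson Score).** *For each $s>0$ there is a function $u_s$ on the nonnegative integers such that $U_s(v)=\mathbb Eu_s(\mathrm{Poi}(v))$ is increasing, $U_s(s)=0$, and, for $0\le v\le3s$,*
$$\mathbb Eu_s(\mathrm{Poi}(v))^2\le8,\qquad |U_s(v)|\ge c\min(1,|\sqrt v-\sqrt s|).$$

*Proof.* Note that $|v-s|/\sqrt s\ge|\sqrt v-\sqrt s|$.

For $s\le1$, take $u_s(j)=\big(\mathbf 1\{j\ge1\}-(1-e^{-s})\big)/\sqrt s$. Its second moment is at most $2(v+s^2)/s\le8$. Moreover $U_s(v)=(e^{-s}-e^{-v})/\sqrt s$, so $|U_s(v)|\ge e^{-3}|v-s|/\sqrt s$.

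For $s>1$, let $k=\lfloor s\rfloor$ and take $u_s(j)=\mathbf 1\{j>k\}-\Pr(\mathrm{Poi}(s)>k)$. Then $|u_s|\le1$ and $U_s'(v)=e^{-v}v^k/k!$. Since $k$ is a mode of $\mathrm{Poi}(s)$, Chebyshev's inequality gives $U_s'(s)\ge c/\sqrt s$. For $v=s(1+y)$ with $|y|\le1/(2\sqrt s)$,
$$\log\frac{U_s'(v)}{U_s'(s)}=-sy+k\log(1+y)\ge-|y|-sy^2\ge-1.$$
Integrating over this interval, and using monotonicity outside it, gives $|U_s(v)|\ge c\min(1,|v-s|/\sqrt s)$. ∎

The next lemma makes the constants independent of the mass law. As in Hoffmann-Jørgensen (1974), the proof isolates the event that one variable is unusual while the others are typical.

**Lemma A.3 (The Average Reveals the Spread).** *For every mass law,*
$$\big\|\mathbb E[f(W)\mid\bar X]\big\|_2\ge c\,\|f(W)\|_2.$$

*Proof.* Call the left side $\sigma$. Put $Y_i=\sqrt{X_i}$ and $R=\sqrt{\bar X}$. Let $\nu$ be a median of $Y_1$, let $\Xi_i=|Y_i-\nu|$, and let $\tau$ be a median of $\Xi_1$. Put $z=\|f(\Xi_1)\|_2$. Since $W\le2\max_i\Xi_i$, we have $\|f(W)\|_2\le4\sqrt3\,z$. It suffices to show $z\le C\sigma$.

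*Typical deviations.* Given $Y_1$, with probability at least $1/2$ the variable $Y_2$ lies weakly on the other side of $\nu$. Hence $\Pr(W\ge\tau)\ge\frac12\Pr(\Xi_1\ge\tau)\ge\frac14$, and
$$f(12\tau)\le144f(\tau)\le576\,\mathbb Ef(W)\le576\sigma.\tag{4}$$

*Large deviations.* Consider the event $\Omega=\{\Xi_1\ge12\tau,\ \Xi_2\le\tau,\ \Xi_3\le\tau\}$, and write $\xi=\Xi_1$. On $\Omega$ we have $W\ge\xi-\tau\ge\xi/2$. We claim also that $|R-\nu|\ge\xi/12$.

If $Y_1=\nu+\xi$, then
$$R\ge\tfrac13(Y_1+Y_2+Y_3)\ge\nu+\tfrac13(\xi-2\tau)\ge\nu+\xi/12.$$
If $Y_1=\nu-\xi$, then $12\tau\le\xi\le\nu$, and
$$3R^2\le(\nu-\xi)^2+2(\nu+\tau)^2\le3\nu^2-\nu\xi+6\nu\tau\le3\nu^2-\tfrac12\nu\xi\le3(\nu-\xi/12)^2.$$
This proves the claim.

Let $g=f(|R-\nu|)$, which is a function of $\bar X$. Since $R$ lies between the smallest and largest $Y_i$, we have $\|g\|_2\le\sqrt3\,z$. On $\Omega$ we have $g\,f(W)\ge f(\Xi_1)^2/576$. Independence and Cauchy–Schwarz now give
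$$\tfrac14\,\mathbb E\big[f(\Xi_1)^2;\ \Xi_1\ge12\tau\big]\le576\,\mathbb E[g\,f(W)]\le576\sqrt3\,z\sigma.$$
Together with (4), this yields $z^2\le C\sigma^2+Cz\sigma$. Since $z$ is finite, $z\le C\sigma$. ∎

### A.3 Proof of Theorem 5.1

**Step 1: A statistic matching Lemma A.1.** Let $h=\mathbb E[f(W)\mid\bar X]$ and
$$T=h\,u_{\lambda\bar X}(A)\,u_{\mu\bar X}(B).$$
When $\bar X=0$ we have $h=0$, and we set $T=0$. Since $X_i\le3\bar X$, Lemma A.2 and conditional independence give $\mathbb ET^2\le64\|h\|_2^2$ under each of the three laws.

Put $\mathsf u_i=U_{\lambda\bar X}(\lambda X_i)$ and $\mathsf v_i=U_{\mu\bar X}(\mu X_i)$. The means of $T$ under $\mathsf Q_a,\mathsf Q_t,\mathsf Q_p$ are $\mathbb E[h\mathsf u_2\mathsf v_2]$, $\mathbb E[h\mathsf u_2\mathsf v_3]$ and $0$. By exchangeability,
$$\mathbb E_aT-\mathbb E_pT=\tfrac13\,\mathbb E\Big[h\sum_i\mathsf u_i\mathsf v_i\Big],$$
$$\mathbb E_aT-\mathbb E_tT=\tfrac16\,\mathbb E\Big[h\sum_{i<j}(\mathsf u_i-\mathsf u_j)(\mathsf v_i-\mathsf v_j)\Big].$$

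The numbers $\mathsf u_i$ and $\mathsf v_i$ are ordered as the $X_i$ are and have the sign of $X_i-\bar X$. So every summand is nonnegative.

Some index $i$ has $|\sqrt{X_i}-\sqrt{\bar X}|\ge W/2$, and for it Lemma A.2 gives $\mathsf u_i\mathsf v_i\ge cf(W)$. In the second sum, the term pairing the largest and smallest mass is at least $\mathsf u_i\mathsf v_i$, because those masses lie on opposite sides of $\bar X$. Thus, for both values of $b$,
$$\mathbb E_aT-\mathbb E_bT\ge c\,\mathbb E[hf(W)]=c\|h\|_2^2.$$
On the other hand, Cauchy–Schwarz gives
$$|\mathbb E_aT-\mathbb E_bT|\le H(\mathsf Q_a,\mathsf Q_b)\big(2\mathbb E_aT^2+2\mathbb E_bT^2\big)^{1/2}.$$
Hence $H(\mathsf Q_a,\mathsf Q_b)\ge c\|h\|_2$. Combining this with Lemmas A.1 and A.3 and with (3),
$$cF(n,m)\le M\,H^2(\mathsf Q_a,\mathsf Q_b)\le CF(n,m).\tag{5}$$

**Step 2: From one leaf to the tree.** Let $\rho=1-\frac12H^2(\mathsf Q_a,\mathsf Q_b)$ be the affinity of one leaf. The leaves are independent, so the tree has affinity $\rho^M$. The inequality $\min(x,y)\le\sqrt{xy}$ and Cauchy–Schwarz give
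$$\tfrac12\rho^{2M}\le e_b(n,m)\le\rho^M.$$

Let $X_b$ denote $\bar X$ if $b=p$ and $X_3$ if $b=t$. Conditioning on the labelled masses and using convexity, (2) and Jensen's inequality,
$$\rho\ge\mathbb Ee^{-\mu(X_2+X_b)/2}\ge e^{-\mu}\ge e^{-1}.$$
The last step uses $m\le M$. It follows that $1-\rho\le-\log\rho\le3(1-\rho)$, and (5) completes the proof. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 5.2.* The ratio $\min(1,Kv)/\min(1,v)$ is nonincreasing in $v>0$. Comparing it at $v=mG/M$ and $v=nG/M$ gives $F(n,Km)\ge F(Kn,m)$. By Theorem 5.1,
$$e_b(n,Km)\le e^{-F(Kn,m)/C}\le\big(2e_b(Kn,m)\big)^{1/C^2}.\qquad∎$$

*Proof of Corollary 5.3.* Constants in this proof depend on $\alpha$. We have $\Pr(G>g)\asymp\min(1,g^{-\alpha})$. The upper bound follows from $G\le\max(X,X')$. For the lower bound, require $X'\le2$ and $X>(\sqrt g+\sqrt2)^2$.

For $\mu\le\lambda\le1$, integrating the tail gives
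$$\frac{F(n,m)}M=2\lambda\mu\int_0^{1/\lambda}g\Pr(G>g)\,dg+\mu\int_{1/\lambda}^{1/\mu}\Pr(G>g)\,dg.$$
The first term has order $\mu\psi_\alpha(\lambda)$. The second is $O(\mu\lambda^{\alpha-1})=O(\mu\psi_\alpha(\lambda))$. Hence $F(n,m)\asymp m\psi_\alpha(n/M)$ for $m\le n\le M$.

For $\delta\le1/4$ we have $\log(1/(2\delta))\ge\frac12\log(1/\delta)$. By Theorem 5.1, any $m\le n$ with $e_b(n,m)\le\delta$ therefore satisfies $m\psi_\alpha(n/M)\gtrsim\log(1/\delta)$. This proves part 1 and the lower bound in part 2.

For the upper bound, take $m=\lceil C_\alpha\log(1/\delta)/\psi_\alpha(n/M)\rceil$ with $C_\alpha$ large. The hypothesis gives $m\le n$, and Theorem 5.1 gives $e_b(n,m)\le\delta$. Rounding changes only the constant, since $\psi_\alpha\le1$. ∎

### A.5 Proof of Theorem 5.4

Leaves with $\bar X=0$ contribute nothing. Exchangeability gives $\mathbb E[X_2\mid\bar X]=\bar X$, so on the other leaves $0<\hat X\le3\bar X$. In particular, $\Delta(\lambda)<\infty$ makes $\bar X\log(\bar X/\hat X)$ integrable.

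**Step 1: Depth increases strictly.** Obtain $A'$ from $A$ by keeping each occurrence with probability $\lambda'/\lambda$. The posterior mean at level $\lambda'$ is $\mathbb E[\hat X\mid\bar X,A']$. Conditional Jensen gives $\Delta(\lambda')\le\Delta(\lambda)$, with equality only if $\hat X$ is a function of $(\bar X,A')$.

With positive probability, the law of $X_2$ given $\bar X$ is nondegenerate. Otherwise $X_1=X_2=\bar X$ almost surely, and $X$ would be constant. For such $\bar X$, let $\mathbb E_*$ denote this conditional law tilted by $e^{-\lambda X_2}$. Then $\hat X$ equals $\mathbb E_*X_2$ at $A=0$ and the strictly larger value $\mathbb E_*X_2^2/\mathbb E_*X_2$ at $A=1$. Both cases have positive probability given $A'=0$, so the inequality is strict. Finally, $\Delta(0)=0$.

**Step 2: The likelihood ratio.** The ratio $\Lambda=dQ_a/dQ_p$ is a product of $M$ independent copies of $\ell_B$, where
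$$\ell_k=\mathbb E\big[e^{-\mu(X_2-\bar X)}(X_2/\bar X)^k\mid\bar X,A\big].$$
Under $Q_p$, the count $B$ is $\mathrm{Poi}(\mu\bar X)$ given $(\bar X,A)$. Fix $m$ and $\theta\in\mathbb R$, let $\mu=m/M\to0$, and consider
$$\frac1\mu\sum_{k\ge0}e^{-\mu\bar X}\frac{(\mu\bar X)^k}{k!}\big(\ell_k^{\,i\theta}-1\big).$$

Since $|\log\ell_0|\le2\mu\bar X$, the term $k=0$ has modulus at most $2|\theta|\bar X$. It tends to $i\theta(\bar X-\hat X)$, which has mean zero. The remaining terms have total modulus at most $2\bar X$, and their sum tends to $\bar X((\hat X/\bar X)^{i\theta}-1)$. Dominated convergence gives
$$\mathbb E_p\Lambda^{i\theta}\longrightarrow\exp\Big(m\,\mathbb E\big[\bar X\big((\hat X/\bar X)^{i\theta}-1\big)\big]\Big).$$

Thus $-\log\Lambda$ converges in law to a sum of $m$ independent, identically distributed, integrable compound Poisson variables of mean $\Delta(\lambda)$. Put $L=\log(1/w)$. By the law of large numbers, in the stated order of limits,
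$$-\log\Lambda/L\longrightarrow\kappa\quad\text{in }Q_p\text{-probability}.\tag{6}$$

**Step 3: The threshold.** We have $\pi_m=\big(1+(1-w)e^L\Lambda\big)^{-1}$, so (6) gives both limits in part 1. For $w\le1/2$,
$$Q_a(\pi_m\ge1/2)=\mathbb E_p\Big[\Lambda;\ \Lambda\le\frac w{1-w}\Big]\le2w.$$
For part 2, choose $\kappa<\kappa'<1$. Any return event with $Q_a(\mathcal E)\le2w$ satisfies
$$Q_p(\mathcal E)\le Q_p(-\log\Lambda>\kappa'L)+e^{\kappa'L}Q_a(\mathcal E)\le Q_p(-\log\Lambda>\kappa'L)+2w^{1-\kappa'}.$$
Both terms tend to zero. ∎
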